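\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\deq}{d_{\mathrm{eq}}}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{Pixel Maxima Determine Generic Gauss--Hermite Volumes:\\
Cryo-EM without Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-particle cryo-electron microscopy (cryo-EM) when all dependence between pixels is ignored. The volume is a Gaussian times a polynomial of fixed degree $L\geq 11$, observed through centered projections at unknown orientations. We prove that a generic volume is determined, up to rotation and reflection, by the largest noiseless value that each pixel can take, provided that the pixels lie at sufficiently many distances from the center. The viewing distribution may be unknown, as long as it has full support. Under uniform viewing, the marginal distributions of $L+2$ generically placed pixels suffice. We then determine the fixed-accuracy sample complexity on compact sets of generic volumes with nonempty interior, for viewing distributions bounded below by a multiple of the uniform one. As the signal strength $\beta$ tends to zero, it has order $\beta^{-3}$ under Laplace noise and $\beta^{-1}$ under exponential noise, whereas Gaussian noise requires at least order $\beta^{-6}$. The proofs rest on a spectral theorem for symmetric tensors: a generic form in $N\geq3$ variables, of degree at least $N^2+N-1$, is determined up to a complex orthogonal transformation by its complex eigenvalues.
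\end{abstract}

\tableofcontents

\section{Introduction}

Single-particle cryo-EM is a principal example of a weak-signal latent-variable model. Each observation is a noisy projection of a molecule, taken at an orientation that is not recorded. The identifiability proofs that we know all recover the molecule from relations between different pixels. They use either common lines between images~\cite{vanheel} or correlations within an image~\cite{kam,bandeira,provable}.

Correlations are expensive to estimate. At signal strength $\beta$ and under Gaussian noise, a moment of order $r$ costs $\beta^{-2r}$ observations. Two moments do not determine a uniformly oriented molecule, so at least order $\beta^{-6}$ images are needed. Balanov, Bendory and Edidin~\cite{bbe} recently extended the moment-order law to non-Gaussian channels whose likelihood ratio is analytic in $\beta$, under a stability condition.

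Analyticity fails when the noise density has a kink or a jump. In that case the distribution of a \emph{single} pixel can be learned cheaply. Under Laplace noise, any fixed moment of one pixel costs at most order $\beta^{-3}$ observations, which is less than the cost $\beta^{-4}$ of one empirical correlation. Whether this helps to find the molecule depends on a geometric question:
\begin{quote}
Is a three-dimensional structure determined by what its pixels record separately?
\end{quote}
Such data appear to be very poor. Under uniform viewing, the law of a pixel depends only on its distance from the center, and nothing indicates which values occurred together.

We show that the answer is nevertheless positive for generic Gauss--Hermite volumes of degree $L\geq11$. In fact, one number per pixel is enough. The pixelwise maximum of all noiseless projections is a radially symmetric image, and its radial profile determines the volume. Section~\ref{sec:ident} states the identifiability results, Section~\ref{sec:spectral} explains their connection with tensor eigenvalues, and Section~\ref{sec:sample} derives the sample complexity.

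\subsection{The weak-signal cryo-EM model}

Let $V$ be the space of real polynomials on $\R^3$ of degree at most $L$, and let $m=\dim V=\binom{L+3}{3}$. A polynomial $P\in V$ represents the \emph{Gauss--Hermite volume}
\begin{align}
\theta_P(x)=(2\pi)^{-1/2}P(x)e^{-\|x\|^2/2}.
\end{align}
This is a spherical-harmonic expansion of bandlimit $L$, with $\lfloor (L-\ell)/2\rfloor+1$ Gauss--Laguerre radial functions in degree $\ell$. The union of these spaces over $L$ is dense in $L^2(\R^3)$.

The detector has pixels $p_1,\ldots,p_d\in\R^2\setminus\{0\}$, with \emph{radii} $\rho_j=\|p_j\|$. We observe $n$ independent copies of the vector
\begin{align}
Y_j=\beta X_j+\xi_j,\qquad X_j=\int_{\R}\theta_P\bigl(R(p_j,t)\bigr)\,dt,\qquad 1\leq j\leq d.
\label{eq:model}
\end{align}
The latent rotation $R$ has law $\nu$ on $SO(3)$, and the noise $\xi$ is independent of $R$. We write $P'\sim P$ if $P'=P\circ g$ for some $g\in O(3)$. The loss is $\deq(P,P')=\min_{g\in O(3)}\|P-P'\circ g\|$, where $\|P\|=\|\theta_P\|_{L^2}$.

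\paragraph{Pixel maxima.}
Let $\tau$ be a standard normal variable. For an orthonormal pair $(u,w)$ in $\R^3$, define
\begin{align}
F_P(\rho,u,w)=\E_\tau P(\rho u+\tau w),\qquad M_P(\rho)=\max_{(u,w)}F_P(\rho,u,w).
\label{eq:F}
\end{align}
Then $X_j=e^{-\rho_j^2/2}F_P(\rho_j,u,w)$, with $u=R(p_j,0)/\rho_j$ and $w=Re_3$. If $\nu$ has full support, the right endpoint of the support of $X_j$ is $e^{-\rho_j^2/2}M_P(\rho_j)$, whatever $\nu$ may be.

\subsection{Main results}

A property is \emph{generic} if it holds outside a proper algebraic subset. In our identifiability results only the true volume is assumed generic. The competing volume is arbitrary in $V$.

\begin{thm}[Informal: identifiability; see Theorems~\ref{thm:max} and~\ref{thm:hist}]
Let $L\geq11$. A generic $P\in V$ is determined up to $O(3)$ by either of the following:
\begin{enumerate}
\item the maxima $M_P(\rho)$ at any sufficiently large set of radii, or at almost every choice of $m-2$ radii;
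\item under uniform viewing, the marginal laws of the noiseless pixels at almost every choice of $L+2$ radii.
\end{enumerate}
\end{thm}

\begin{thm}[Informal: sample complexity; see Theorem~\ref{thm:sample}]
Fix $L\geq11$, a detector with sufficiently many distinct radii, and a compact set of generic volumes with nonempty interior. Suppose that $\nu$ is unknown and dominates a fixed multiple of the uniform law. At a small fixed accuracy $\varepsilon$ and confidence $1-\delta\geq3/4$, the sample complexity as $\beta\to0$ is
\begin{align}
n^\star\asymp
\begin{cases}
\beta^{-3}\log(1/\delta)&\text{for i.i.d.\ Laplace noise},\\
\beta^{-1}\log(1/\delta)&\text{for i.i.d.\ exponential noise}.
\end{cases}
\end{align}
For uniform viewing and Laplace noise, $n^\star\asymp\beta^{-3}\varepsilon^{-2}\log(1/\delta)$ as $\beta,\varepsilon\to0$.
\end{thm}

The main algebraic ingredient is Theorem~\ref{thm:spectral}. A real symmetric matrix is determined by its eigenvalues up to an orthogonal change of basis. We prove the analogue for generic symmetric tensors in dimension $N\geq3$ and of order at least $N^2+N-1$, using all complex eigenvalues.

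\subsection{Related work}

The moment approach to cryo-EM originates with Kam~\cite{kam}. Its relation to sample complexity, and recovery up to a finite list from three moments, were studied in~\cite{bandeira,fan}. Unique generic recovery from three moments is proved in~\cite{provable} for a spherical-shell model with a condition on the shell counts. This gives the exponent six under Gaussian noise, and sparsity can lower it to four~\cite{sparse}. Those works use moments that couple distinct pixels, and their radial representations differ from ours.

The quantity $M_P(\rho)$ is a max filter in the sense of Cahill, Iverson, Mixon and Packer~\cite{maxfilter}. General separation theorems allow the templates to range over the whole signal space. Ours lie on a curve fixed by the imaging geometry, and the difficulty is to show that this curve separates generic orbits. The subsequent reduction to finitely many templates is a dimension count of the kind used in~\cite{dym}. Assaad~\cite{assaad} recovers polynomials up to orthogonal equivalence from Gaussian moments, using correlated evaluations.

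Qi~\cite{qi} studied the orthogonally invariant eigenvalues of tensors, and Cartwright and Sturmfels~\cite{cs} counted them. Recovery from eigen\emph{vectors} is treated in~\cite{ass,turatti}. Recovery from a different notion of eigenvalue is studied in~\cite{ggtv}. We know of no earlier version of Theorem~\ref{thm:spectral}. Its proof follows the variational strategy of generic Torelli theorems~\cite{donagi,cdt}. The Koszul computation follows Draisma, Ottaviani and Tocino~\cite{dot}. Recovering points from products and duals of evaluation spaces is a technique from the cryptanalysis of algebraic-geometry codes~\cite{cmp}.

The effect of density singularities on estimation rates is classical~\cite{ih}, and our pixel estimators are standard deconvolution estimators~\cite{jfan}. The new input to the sample-complexity theorem is identifiability.

\subsection{Notation}

We write $\cR_k$ for the complex forms of degree $k$, and $P_k$ for the degree-$k$ part of $P$. The product $x\cdot y=\sum_i x_iy_i$ is bilinear, also over $\C$. For a skew-symmetric matrix $A\in\so_N=\so_N(\C)$, we set $(AP)(x)=\nabla P(x)\cdot Ax$. The relation $\asymp$ denotes equality up to positive constant factors.

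\section{Identifiability from single-pixel statistics}
\label{sec:ident}

\subsection{Pixel maxima}

Our first result makes no reference to the viewing distribution. It is proved in Appendix~\ref{app:max}.

\begin{thm}[Recovery from pixel maxima]
\label{thm:max}
Let $L\geq11$. There are a proper algebraic subset $\mathcal E\subset V$ and an integer $d_0$, both depending only on $L$, such that the following hold for every $P\in V\setminus\mathcal E$.
\begin{enumerate}
\item If $P'\in V$ and $M_{P'}(\rho)=M_P(\rho)$ at $d_0$ distinct radii $\rho>0$, then $P'\sim P$.
\item For almost every $(\rho_1,\ldots,\rho_{m-2})\in(0,\infty)^{m-2}$, every $P'\in V$ with $M_{P'}(\rho_j)=M_P(\rho_j)$ for all $j$ satisfies $P'\sim P$.
\end{enumerate}
\end{thm}

The first statement covers every sufficiently fine Cartesian grid. The count in the second is optimal to within one. Indeed, a semi-algebraic map from $V$ to $\R^k$ has generic fibers of dimension at least $m-k$, while orbits have dimension at most three.

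\subsection{Pixel histograms}

Under uniform viewing, the full marginal laws reduce the number of pixels from order $L^3$ to order $L$. The proof is in Appendix~\ref{app:hist}.

\begin{thm}[Recovery from $L+2$ marginal laws]
\label{thm:hist}
Let $L\geq11$ and let $\nu$ be uniform. For almost every choice of $L+2$ positive radii, a generic $P\in V$ has the following property. If $P'\in V$ gives the same marginal law as $P$ to each of the $L+2$ noiseless pixels, then $P'\sim P$.
\end{thm}

At least $\lfloor L/2\rfloor+1$ radii are necessary. This is the dimension of the space of radial polynomials $h\in V$, and for these $F_h$ depends only on $\rho$. With fewer radii, some nonzero radial $h$ is invisible at every pixel, although $P+h\not\sim P$.

\section{From pixel maxima to tensor eigenvalues}
\label{sec:spectral}

Let $f$ be a form of degree $L$ in $N$ variables, or equivalently a symmetric tensor of order $L$.

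\begin{definition}[Eigenvalues]
A \emph{unit eigenvector} of $f$ is a critical point of $f$ on the quadric $\{x\in\C^N:x\cdot x=1\}$. The corresponding \emph{eigenvalue} is $f(x)$.
\end{definition}

\begin{thm}[Spectral identifiability of symmetric tensors]
\label{thm:spectral}
Let $N\geq3$ and $L\geq N^2+N-1$. For generic $f\in\cR_L$, every $f'\in\cR_L$ with the same set of eigenvalues equals $f\circ g$ for some $g\in O(N,\C)$. If $f$ and $f'$ are real, then $g$ can be chosen real.
\end{thm}

The proof is in Appendix~\ref{app:spectral}. Perturbing $f$ by $h$ changes the eigenvalue at $x_i$ by $h(x_i)$ to first order. The first variation of the eigenvalues is therefore the space of evaluations of degree-$L$ forms at the eigenvectors. Products and orthogonal complements turn this space into an evaluation space of much lower degree, from which the eigenvectors can be read.

The connection with cryo-EM is that $\rho^{-L}M_P(\rho)$ tends to the largest value of $P_L$ on the real unit sphere as $\rho\to\infty$. This gives one eigenvalue of $P_L$. We show that, for generic $P$, the critical lines of all radii form a single irreducible curve. Algebraic continuation of $M_P$ therefore reaches every complex eigenvalue. It also produces extraneous values, which we recognize by their multiplicity. Theorem~\ref{thm:spectral} with $N=3$ then gives $P_L$, and the higher terms of the continued branches give $P_{L-1},\ldots,P_0$ in turn. Large radii enter only through this continuation and need not be observed.

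\section{Sample complexity under non-Gaussian noise}
\label{sec:sample}

Fix $\kappa\in(0,1]$, and let $\mathcal V_\kappa$ be the set of laws on $SO(3)$ that dominate $\kappa$ times the uniform law. The case $\kappa=1$ is uniform viewing. For compact $K\subset V$, let $n^\star(\varepsilon,\delta;\beta)$ be the least $n$ for which some estimator in model~\eqref{eq:model} satisfies
\begin{align}
\sup_{P\in K,\ \nu\in\mathcal V_\kappa}\Pr\bigl(\deq(\widehat P,P)>\varepsilon\bigr)\leq\delta .
\end{align}

\begin{assum}[Noise of finite smoothness]
\label{ass:noise}
The $\xi_j$ are i.i.d.\ with a known bounded density, and $|\E e^{i\omega\xi_1}|\geq c_0(1+|\omega|)^{-a}$ for some $a,c_0>0$ and all $\omega\in\R$.
\end{assum}

The Laplace density $\frac12e^{-|y|}$ satisfies this with $a=2$. The exponential density $e^{-y}\mathbf 1_{y>0}$ satisfies it with $a=1$. The next theorem is proved in Appendix~\ref{app:sample}.

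\begin{thm}[Sample complexity]
\label{thm:sample}
Let $L\geq11$ and suppose Assumption~\ref{ass:noise} holds. Suppose either that the pixels have at least $d_0$ distinct radii, or that $\kappa=1$ and the radii include an $(L+2)$-tuple for which Theorem~\ref{thm:hist} holds. There is a proper algebraic subset $\mathcal E'\subset V$ with the following property. For every compact $K\subset V\setminus\mathcal E'$ with nonempty interior, there are $\beta_0,\varepsilon_0,C>0$ such that, for $\beta\leq\beta_0$, $\varepsilon\leq\varepsilon_0$ and $\delta\leq1/4$:
\begin{enumerate}
\item \emph{(Upper bound.)} With $C_\varepsilon$ independent of $\beta$ and $\delta$,
\begin{align}
n^\star(\varepsilon,\delta;\beta)\leq C_\varepsilon\,\beta^{-(2a-1)}\log(1/\delta).
\end{align}
If $\kappa=1$, one may take $C_\varepsilon=C\varepsilon^{-2}$.
\item \emph{(Lower bounds.)} For Laplace noise, $n^\star\geq C^{-1}\beta^{-3}\varepsilon^{-2}\log(1/\delta)$. For exponential noise, $n^\star\geq C^{-1}\beta^{-1}\log(1/\delta)$.
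\end{enumerate}
\end{thm}

The estimator uses each pixel separately. The upper bound therefore also holds under arbitrary unknown dependence among $\xi_1,\ldots,\xi_d$, provided that their marginal law is known.

\begin{remark}[Comparison with Gaussian noise]
On the same set $K$, Gaussian noise requires at least order $\beta^{-6}$ images at small fixed accuracy. The harmonic component of degree $L$ is a single vector in $\R^{2L+1}$. Moving it on its sphere preserves the first two moments under uniform viewing, by Schur orthogonality. This sphere has dimension $2L>3$, so $K$ contains inequivalent volumes with the same first two moments. Their divergence is $O(\beta^6)$; see~\cite{bandeira} or~\cite[Proposition~2.5]{bbe}. Every noise law in Assumption~\ref{ass:noise} with $a<7/2$ thus has a strictly smaller exponent.
\end{remark}

\section{Discussion and outlook}

\paragraph{Scope.}
For generic Gauss--Hermite volumes of degree at least $11$, identification needs neither correlations between pixels nor knowledge of a fully supported viewing distribution. The results concern fixed $L$, and the model has no translations or contrast transfer function. We do not give explicit bounds on $d_0$, on the stability constants, or on the number of moments used by the estimator. The constants may grow rapidly with $L$, and we do not claim an efficient algorithm. Under Gaussian noise the identifiability theorems still apply, but they give no statistical gain.

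\paragraph{Open directions.}
The Gaussian envelope enters through the behavior of the critical curve at infinity. Other radial bases would need a substitute for this degeneration. It is also open which degrees $3\leq L<N^2+N-1$ satisfy Theorem~\ref{thm:spectral}. Finally, a constructive version of that theorem would be a first step toward an algorithm.

\appendix

\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} sets up the algebraic tools. Appendix~\ref{app:spectral} proves the spectral theorem. Appendices~\ref{app:max} and~\ref{app:hist} prove the two identifiability theorems, and Appendix~\ref{app:sample} proves the statistical bounds.

\section{Algebraic preliminaries}
\label{app:prelim}

\paragraph{Very general points.}
We identify a polynomial with its coefficient vector, and call it \emph{very general} if its coefficients are algebraically independent over $\Q$. We use the following standard facts; see~\cite{bcr} for the real case. Here $\Bbbk$ is a countable field.
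\begin{itemize}
\item Suppose that a constructible or semi-algebraic set defined over $\Bbbk$ contains every point with coordinates algebraically independent over $\Bbbk$. Then its complement lies in a proper algebraic subset defined over $\Bbbk$.
\item The points of a finite set defined over $\Bbbk$ are algebraic over $\Bbbk$. The finite members of a semi-algebraic family have bounded cardinality.
\item A complex point of an irreducible $\Q$-variety $\mathcal X$ is a \emph{generic point} if its transcendence degree is $\dim\mathcal X$. It lies in no proper $\Q$-subvariety. Any two generic points are related by an automorphism of $\C$.
\end{itemize}

For $P\in V$, let $\Bbbk\langle P\rangle$ be the field generated over $\Bbbk$ by the values at $P$ of the $O(3)$-invariant polynomials with rational coefficients. These invariants separate real orbits, and generic orbits have dimension three. Hence the orbit of $P$ is defined over $\Q\langle P\rangle$, and
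\begin{align}
\trdeg_\Bbbk\Bbbk\langle P\rangle\leq m-3.
\label{eq:invariants}
\end{align}

\paragraph{Derivations.}
For a tuple $y$ of complex numbers,
\begin{align}
\dim_\C\{Dy: D\text{ is a derivation of }\C\text{ vanishing on }\Bbbk\}=\trdeg_\Bbbk\Bbbk(y).
\label{eq:der}
\end{align}
We apply derivations coefficientwise to polynomials and to formal series. If $P$ is very general, then $DP$ can be any complex polynomial in its space.

Let $y$ be a critical point of a polynomial $H$ on a smooth variety whose defining equations are annihilated by $D$. Applying $D$ to these equations shows that $Dy$ is tangent to the variety. The chain rule gives
\begin{align}
D\bigl(H(y)\bigr)=(DH)(y).
\label{eq:envelope}
\end{align}

The following lemma allows us to assume that a competing signal is very general as well.

\begin{lem}[Genericity of a competitor]
\label{lem:competitor}
Let $U$ be the space of forms of degree $L$, or of polynomials of degree at most $L$, in $N$ variables. Put $\gamma=\binom N2$ and assume $L\geq2\gamma$. Let $P'\in U$, and let $\F\subset\C$ be a field with $\trdeg_\Q\F\geq\dim U-\gamma$. Suppose that every element of $\F$ is algebraic over $\Q(P'\circ R)$ for every $R\in SO(N)$. Then $P'\circ R$ is very general for almost every $R$.
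\end{lem}

\begin{proof}
Let $0\neq A\in\so_N$. Since $A$ is not scalar, some trajectory $e^{tA}x$ contains $L+1$ pairwise nonproportional vectors. Elements of $U$ take arbitrary values at these vectors, and an element annihilated by $A$ takes equal values. So the kernel of $A$ has codimension at least $L$. The union of all these kernels is defined over $\Q$ and has codimension at least $L-\gamma+1>\gamma$.

Since $\trdeg_\Q\Q(P')\geq\dim U-\gamma$, the point $P'$ is outside this union. Its orbit thus has dimension $\gamma$. For almost every $R$, the point $P'\circ R$ has transcendence degree $\gamma$ over $\Q(P')$, and hence at least $\gamma$ over $\F$. Therefore
$\trdeg_\Q\Q(P'\circ R)=\trdeg_\Q\F(P'\circ R)\geq\dim U$.
\end{proof}

\section{Spectral identifiability}
\label{app:spectral}

In this appendix $N\geq3$, $L\geq N^2+N-1$, and $f\in\cR_L$ is very general. Put
\[
r=N-1,\qquad e=L-2,\qquad s=re .
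\]
The gradient of $f$ defines a section of $T_{\PP^r}(e)$. Let $Z$ be its zero scheme, supported on the points $[x]$ with $\nabla f(x)\in\C x$.

\subsection{The eigenvector configuration}

\begin{lem}[General position]
\label{lem:position}
\leavevmode
\begin{enumerate}
\item $Z$ is finite, nonempty and reduced, and its points are conjugate over $\Q(f)$. Each is represented by a unit eigenvector $x$. This $x$ is a nondegenerate critical point, and the restriction of $\nabla^2f(x)$ to $x^\perp$ has distinct eigenvalues.
\item No quadric contains $\binom{N+1}2$ points of $Z$.
\item If $x,y$ are unit eigenvectors and $f(x)^2=f(y)^2$, then $y=\pm x$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The incidence variety of pairs $(f,[x])$ with $\nabla f(x)\in\C x$ is a vector bundle over $\PP^r$. It is smooth and irreducible, of dimension $\dim\cR_L$. It dominates $\cR_L$, since every real form has a maximum on the real sphere. By generic smoothness, $Z$ is finite, nonempty and reduced.

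Each pair $(f,[x])$ with $[x]\in Z$ is a generic point of the incidence variety, which gives conjugacy. The other assertions are open conditions defined over $\Q$. They are nonempty conditions because the second derivatives along $x^\perp$ can be prescribed freely.

(2) Put $k=\binom{N+1}{2}$, so that $L\geq2k-1$. The gradient of a form of degree $L$ can be prescribed freely at any $k$ distinct points. To see this, multiply an arbitrary form of degree $L-2k+2\geq1$ by the squares of $k-1$ linear forms, each vanishing at one of the other points and not at the chosen point. So $k$ prescribed eigenvectors impose $rk$ independent conditions on $f$. The $k$-tuples lying on a quadric form a hypersurface in $(\PP^r)^k$, of dimension $rk-1$. The corresponding forms therefore lie in a proper $\Q$-subvariety.

(3) Suppose $f(x)=\pm f(y)$. By~\eqref{eq:envelope}, $h(x)=\pm h(y)$ for every $h\in\cR_L$. Hence $x$ and $y$ are proportional.
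\end{proof}

Choose a unit representative $x_i$ for each point of $Z$, and define
\[
W_k=\{(h(x_i))_i:h\in\cR_k\}\subset\C^Z .
\]
Vectors are multiplied coordinatewise, and a product of subspaces is the span of the products. Thus $W_jW_k=W_{j+k}$. Orthogonal complements refer to the standard bilinear form on $\C^Z$.

\begin{lem}[Evaluation spaces]
\label{lem:eval}
\leavevmode
\begin{enumerate}
\item No nonzero form of degree less than $L$ vanishes on $Z$. The forms of degree $L$ that vanish on $Z$ are the forms $Af$ with $A\in\so_N$.
\item There is $c\in\C^Z$, with no zero entry, such that $W_k^\perp=cW_{s-k}$ for $s-e<k\leq s$.
\item If $t\in\C^Z$ and $tW_k\subset W_k$ for some $0\leq k\leq s$, then $t$ is constant.
\end{enumerate}
\end{lem}

\begin{proof}
The Koszul complex of the section gives the resolution
\[
0\to\mathcal C_r\to\cdots\to\mathcal C_1\to\mathcal I_Z(k)\to0,\qquad \mathcal C_p=\Omega^p_{\PP^r}(k-pe).
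\]
We use three cases of Bott's formula~\cite[Chapter~I, \S1.1]{oss}:
\begin{itemize}
\item $H^q(\Omega^p(j))=0$ if $0<q<r$ and $q\neq p$;
\item $H^q(\Omega^p(j))=0$ if $q>0$ and $j>0$;
\item $H^0(\Omega^1(j))=0$ if $j\leq1$, and $H^0(\Omega^1(2))$ is spanned by the forms $x_a\,dx_b-x_b\,dx_a$.
\end{itemize}

The first case gives $H^{p-1}(\mathcal C_p)=0$ for $2\leq p\leq r$. So $H^0(\mathcal C_1)\to H^0(\mathcal I_Z(k))$ is surjective for every $k$. The third case now gives (1).

If $k>(r-1)e$, then $\mathcal C_1,\ldots,\mathcal C_{r-1}$ have no higher cohomology. By Serre duality,
\begin{align}
\C^Z/W_k\cong H^1(\mathcal I_Z(k))\cong H^r(\Omega^r(k-s))\cong\cR_{s-k}^*.
\label{eq:codim}
\end{align}
In particular $W_s^\perp$ is spanned by one vector $c$. Its support is a nonempty subset of $Z$ that is stable under conjugation over $\Q(f)$, so it is all of $Z$. For $s-e<k\leq s$ we have $cW_{s-k}\subset W_k^\perp$. The two spaces have the same dimension, by (1) and~\eqref{eq:codim}. This proves (2).

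In (3), multiplication by $W_{s-k}$ gives $tW_s\subset W_s$. Hence $tc\in W_s^\perp=\C c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}

The complex assertion describes a constructible set of forms $f$ defined over $\Q$. It is therefore enough to treat very general $f$.

\paragraph{Step 1: the eigenvalues determine $W_L$.}
Put $\lambda_i=f(x_i)$. By~\eqref{eq:envelope},
\begin{align}
W_L=\{(D\lambda_i)_i: D\text{ is a derivation of }\C\}.
\label{eq:WL}
\end{align}
By~\eqref{eq:der} and Lemma~\ref{lem:eval}(1), the $\lambda_i$ generate a field of transcendence degree at least $\dim\cR_L-\binom N2$. A polynomial has finitely many critical values on a smooth variety, so the $\lambda_i$ are algebraic over $\Q(f'\circ R)$ for every rotation $R$. By Lemma~\ref{lem:competitor}, we may assume that $f'$ is very general.

Choose unit eigenvectors $x_i'$ of $f'$ with $f'(x_i')=\lambda_i$. By Lemma~\ref{lem:position}(3), they represent each point of the corresponding scheme $Z'$ exactly once. Define $W_k'$ and $c'$ from them. Then~\eqref{eq:WL} gives $W_L'=W_L$.

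\paragraph{Step 2: lowering the degree.}
We have $L>4r$. Apply Lemma~\ref{lem:eval}(2), first with $k=(r-1)L$ and then with $k=s-2r$:
\begin{align}
B:=(W_L^{r-1})^\perp=cW_{L-2r},\qquad
\bigl(B^2W_L^{r-2}\bigr)^\perp=\bigl(c^2W_{s-2r}\bigr)^\perp=c^{-1}W_{2r}.
\end{align}
The left sides depend only on $W_L$. Hence $W'_{2r}=(c'/c)W_{2r}$.

Both evaluation maps are injective on $\cR_{2r}$. So a projective linear map carries the degree-$2r$ Veronese image of each $[x_i]$ to that of $[x_i']$. A quadric through the image of $Z$ pulls back to a form of degree $4r<L$ that vanishes on $Z$. It therefore contains the whole Veronese variety, and the same holds for $Z'$. The Veronese variety is cut out by quadrics, so the map preserves it and induces an automorphism of $\PP^r$. Consequently,
\[
x_i'=t_i\,gx_i\qquad\text{for some }g\in GL_N(\C)\text{ and nonzero scalars }t_i .
\]

\paragraph{Step 3: the map is orthogonal.}
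We have $W_L=W_L'=t^LW_L$, so $t^L$ is constant by Lemma~\ref{lem:eval}(3). Rescale $g$ so that $t_i^L=1$ for all $i$. Then $gx_i\cdot gx_i=t_i^{-2}$ takes at most $L$ values.

By Lemma~\ref{lem:eval}(1), $|Z|\geq\dim\cR_{L-1}\geq L(L+1)/2$. Some value $\zeta$ therefore occurs at least $(L+1)/2\geq\binom{N+1}2$ times. Lemma~\ref{lem:position}(2) forces the quadratic form $gx\cdot gx-\zeta\,x\cdot x$ to vanish identically. Replacing $g$ by $t_1g$ makes $g$ orthogonal and preserves the relations $t_i^L=1$.

\paragraph{Step 4: conclusion.}
The forms $f'\circ g$ and $f$ are both critical at each $x_i$, and both take the value $\lambda_i$ there. By Lemma~\ref{lem:eval}(1), their difference is $Af$ for some $A\in\so_N$. On the quadric, the differential of $Af$ at $x_i$ is the Hessian of $f$ applied to $Ax_i$. This differential vanishes and the Hessian is nondegenerate, so $Ax_i=0$. The $x_i$ span $\C^N$. Hence $A=0$ and $f'\circ g=f$.

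If both forms are real, they have the same polynomial invariants. These separate the orbits of the compact group $O(N)$. \qed

\section{Recovery from pixel maxima}
\label{app:max}

From now on $N=3$ and $L\geq11$. The polynomial $P\in V$ is very general, and $f=P_L$. We use $Z$, $x_i$ and $W_k$ as in Appendix~\ref{app:spectral}.

\subsection{The critical curve}

We allow $y=(\rho,u,w)$ to be complex, with $\rho\neq0$, $u\cdot u=w\cdot w=1$ and $u\cdot w=0$. These points form an irreducible variety of dimension four, isomorphic to $\C^*\times SO(3,\C)$. Call $y$ \emph{critical} for $P$ if $(u,w)$ is a critical point of $F_P(\rho,\cdot,\cdot)$. Equivalently, $F_{AP}(y)=0$ for all $A\in\so_3$. These are three linear conditions on $P$.

\begin{lem}[Irreducibility]
\label{lem:irred}
The critical locus of $P$ has exactly one irreducible component $C_P$ on which $\rho$ is nonconstant, and $C_P$ is a curve.
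\end{lem}

\begin{proof}
We first show that two points $y,\tilde y$ with $\rho^2\neq\tilde\rho^2$ impose six independent conditions. Evaluate the functional $h\mapsto F_{Ah}(y)$ on the truncations of $h(x)=e^{\omega\cdot x}$. This identifies it with the degree-$L$ Taylor polynomial of $Qe^{S}$, where
\[
S(\omega)=\rho\,u\cdot\omega+\tfrac12(w\cdot\omega)^2,\qquad
Q(\omega)=\rho\,Au\cdot\omega+(Aw\cdot\omega)(w\cdot\omega).
\]
If $Q=0$, then $Au=Aw=0$, and so $A=0$. A nontrivial dependence would therefore give $Qe^{\Delta}-\tilde Q=O(\|\omega\|^{L+1})$, where $Q$, $\tilde Q$ and $\Delta=S-\tilde S$ are nonzero and of degree at most two, and $\Delta(0)=0$.

Restrict to a general line through the origin and take the Wronskian of $Qe^\Delta$ and $\tilde Q$. It follows that the polynomial $\Delta'Q\tilde Q+Q'\tilde Q-Q\tilde Q'$ vanishes to order at least $L$. Its degree is at most five, so it is zero. This is impossible, because its first term is nonzero and has larger degree than the other two.

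The critical pairs $(P,y)$ thus form a vector bundle of total dimension $m+1$. So the critical locus of our very general $P$ has dimension at most one. Real maximizers exist for every $\rho>0$, so $\rho$ is nonconstant on some component.

Similarly, the critical triples $(P,y,\tilde y)$ with $\rho^2\neq\tilde\rho^2$ form a vector bundle $\mathcal J$ over an irreducible base, and $\dim\mathcal J=m+2$. Such a triple is a generic point of $\mathcal J$ whenever $\rho,\tilde\rho$ are algebraically independent over $\Q(P)$. In that case each of $y,\tilde y$ lies on only one component, since the intersection points of components are algebraic over $\Q(P)$.

Suppose that $\rho$ were nonconstant on two components. Choose one generic triple with $y,\tilde y$ on the same component, and another with $y,\tilde y$ on different components. Some automorphism of $\C$ carries the first triple to the second. It fixes $P$ and therefore permutes the components, which is a contradiction.
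\end{proof}

\subsection{Branches at infinity}

Put $z=1/\rho$ and $b=zw$. Then $z^LF_P$ becomes the polynomial
\begin{align}
G_P(z,u,b)=\sum_{j=0}^Lz^{L-j}\,\E_\tau P_j(u+\tau b)
\label{eq:G}
\end{align}
on the variety $\mathcal X_z=\{(u,b):u\cdot u=1,\ u\cdot b=0,\ b\cdot b=z^2\}$.

A \emph{branch} is a critical point of $G_P$ on $\mathcal X_z$ whose coordinates are formal Puiseux series in $z$. Its \emph{value} is the series $G_P(z,u,b)$. Let $\Sigma(P)$ be the set of values. By Lemma~\ref{lem:irred}, the branches correspond to the embeddings of the function field of $C_P$ into the Puiseux field over $\C(z)$. So $\Sigma(P)$ is the full set of roots of one irreducible polynomial over $\C(z)$, namely the equation of the image of $C_P$ under $(z,G_P)$.

A series is \emph{bounded} if it has no negative powers of $z$. Its \emph{limit} is then its constant term. Derivations of $\C$ preserve boundedness and commute with limits.

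\begin{lem}[Branches through an eigenvector]
\label{lem:branches}
Let $x$ be a unit eigenvector of $f$, and let $H$ be any polynomial of degree $L$ with $H_L=f$. Up to $b\mapsto-b$, exactly two branches of $H$ have limit $(x,0)$. Their values $v_{x,1}(H)$ and $v_{x,2}(H)$ are distinct, and
\begin{align}
v_{x,i}(H)=f(x)+zH_{L-1}(x)+O(z^2).
\label{eq:first}
\end{align}
If $h$ has degree $j<L$, then
\begin{align}
v_{x,i}(H+h)-v_{x,i}(H)=z^{L-j}h_j(x)+O(z^{L-j+1}).
\label{eq:march}
\end{align}
\end{lem}

\begin{proof}
Near $x$, write $b=b_1e_1(u)+b_2e_2(u)$ in an analytic orthonormal frame of $u^\perp$. By Lemma~\ref{lem:position}(1), we may choose the frame to diagonalize $\nabla^2f(x)$ on $x^\perp$, with eigenvalues $\eta_1\neq\eta_2$. The remaining constraint is $b_1^2+b_2^2=z^2$.

Since $x$ is nondegenerate, the critical equations in $u$ have a unique analytic solution $u(z,b_1,b_2)$ near $x$. The function $G_H$ is even in $b$. Substituting this solution gives
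\[
\widetilde G(z,b)=g_0(z)+\tfrac12(\eta_1b_1^2+\eta_2b_2^2)+O(z|b|^2+|b|^4),
\]
where $g_0(z)=f(x)+zH_{L-1}(x)+O(z^2)$. The last critical equation is
\[
b_1\partial_{b_2}\widetilde G-b_2\partial_{b_1}\widetilde G=(\eta_2-\eta_1)b_1b_2+O(z|b|^2+|b|^4)=0 .
\]
For a solution with limit $b=0$, this forces $b_1$ and $b_2$ to have different orders in $z$. The constraint then shows that $b/z$ is bounded.

Write $b=z(\cos\phi,\sin\phi)$. The equation becomes $(\eta_2-\eta_1)\cos\phi\sin\phi+O(z)=0$, which has four simple roots at $z=0$. Each continues uniquely, and analytically in $z$ and in the lower coefficients of $H$. The values are $g_0(z)+\frac12\eta_iz^2+O(z^3)$ for $i=1,2$. This proves the count, the distinctness and~\eqref{eq:first}.

By criticality, the derivative of $v_{x,i}(H+th)$ in $t$ is $G_h$ evaluated on the branch. This equals $z^{L-j}(h_j(x)+O(z))$. Integrating over $t\in[0,1]$ gives~\eqref{eq:march}.
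\end{proof}

Let $\mu=1$ if $L$ is odd, and $\mu=2$ if $L$ is even.

\begin{lem}[Recognition of the eigenvalues]
\label{lem:recognize}
If $\lambda=f(x)$ is an eigenvalue of $f$, then exactly $2\mu$ elements of $\Sigma(P)$ have limit $\lambda$. They are the $v_{x,i}(P)$ and, for even $L$, the $v_{-x,i}(P)$. Any other complex number is the limit of at most $\mu$ elements of $\Sigma(P)$.
\end{lem}

\begin{proof}
Let $\alpha_1,\ldots,\alpha_L$ be the roots of the probabilists' Hermite polynomial of degree $L$, multiplied by $\sqrt{-1}$. They are distinct, with $\sum\alpha_k=0$ and $\sum\alpha_k^2\neq0$. The functional $h\mapsto\E_\tau h(u+\tau b)$ on $\cR_L$ is represented by the form
\begin{align}
T_{u,b}(\omega)=\E_\tau\bigl((u+\tau b)\cdot\omega\bigr)^L=\prod_{k=1}^L(u+\alpha_kb)\cdot\omega .
\label{eq:T}
\end{align}

\emph{A bounded value has a bounded branch.}
Let $(u,b)$ be a branch whose value $v$ has limit $\lambda$. By~\eqref{eq:envelope}, $Dv=G_{DP}(z,u,b)$, and this is bounded for every derivation $D$. We can choose $DP$ freely in $\cR_L$, so $T_{u,b}$ has bounded coefficients.

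Define the order of a vector as the least order of its entries. By Gauss's lemma, the orders of the vectors $u+\alpha_kb$ have a nonnegative sum. Each order is at most zero, because $(u+\alpha_kb)\cdot(u+\alpha_kb)=1+\alpha_k^2z^2$. So all the orders are zero, and $(u,b)$ has a limit $(u_0,b_0)\in\mathcal X_0$.

\emph{The number $\lambda$ determines this limit up to signs.}
Taking constant terms gives $D\lambda=\E_\tau(Df)(u_0+\tau b_0)$. Hence $\lambda$ determines $T_{u_0,b_0}$, and so it determines the factors $y_k=u_0+\alpha_kb_0$ up to order and scalars. The relations $y_k\cdot y_l=1$ reduce the scalars to a common sign, which must be positive when $L$ is odd. The mean of the $y_k$ is $u_0$, and $\sum_k(y_k-u_0)^{\otimes2}$ is a fixed nonzero multiple of $b_0^{\otimes2}$. There are thus at most $\mu$ possible limits, up to $b_0\mapsto-b_0$.

\emph{The case $b_0=0$.}
The critical equations $G_{AP}=0$ give $(Af)(u_0)=0$ for all $A$. So $u_0$ is a unit eigenvector and $\lambda=f(u_0)$. Conversely, if $\lambda=f(x)$ is an eigenvalue, Lemma~\ref{lem:branches} and the previous paragraph show that the values with limit $\lambda$ are exactly those listed. They are distinct by Lemma~\ref{lem:branches}, since $P_{L-1}(x)\neq0$. This last fact holds because $x$ is algebraic over $\Q(f)$ and $P$ is very general.

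\emph{The case $b_0\neq0$.}
Here $u_0$ and $b_0$ are linearly independent, so the family $\mathcal X_z$ is smooth at $(u_0,b_0)$. We claim that $(u,b)\mapsto T_{u,b}$ is an immersion on $\mathcal X_0\cap\{b\neq0\}$. The factors in~\eqref{eq:T} are pairwise nonproportional. If the derivative along $(\dot u,\dot b)$ vanishes, each $\dot u+\alpha_k\dot b$ must therefore be proportional to $u+\alpha_kb$. Since $L\geq3$, this gives $(\dot u,\dot b)=t(u,b)$ for a scalar $t$. The constraint $u\cdot\dot u=0$ gives $t=0$.

A general linear function on an immersed variety has only nondegenerate critical points, by generic smoothness. The exceptional set is defined over $\Q$, so this applies to $\E_\tau f(u+\tau b)$. By the implicit function theorem, at most one branch has limit $(u_0,b_0)$. Changing the sign of $b$ does not change the value. So at most $\mu$ values have limit $\lambda$.
\end{proof}

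\subsection{Proof of Theorem~\ref{thm:max}}

Suppose that $M_{P'}=M_P$ at infinitely many radii. We show that $P'\sim P$.

\paragraph{Step 1: the competitor is very general.}
Both functions are semi-algebraic, so they agree on an interval. After shrinking it, we can choose an analytic maximizer $(u(\rho),w(\rho))$ for $P$. This is an arc of $C_P$. Let $\F$ be the field generated by the Taylor coefficients of $M_P$ at a rational point of the interval.

Let $D$ be a derivation that vanishes on $\F$, and put $h=DP$. By~\eqref{eq:envelope}, $F_h$ vanishes on the arc. By Lemma~\ref{lem:irred}, it vanishes on $C_P$, so $G_h$ vanishes on every branch. If $h\neq0$ has degree $j$, then $G_h=z^{L-j}(h_j(x)+O(z))$ on the branches of Lemma~\ref{lem:branches}. Hence $h_j$ vanishes on $Z$. By Lemma~\ref{lem:eval}(1), $j=L$ and $h_L=Af$ for some $A$. The same argument applies to $h-AP$, which has degree less than $L$. So $h=AP$.

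By~\eqref{eq:der}, $\trdeg_\F\F(P)\leq3$, and therefore $\trdeg_\Q\F\geq m-3$. For every rotation $R$, the function $M_{P'}$ is semi-algebraic over $\Q(P'\circ R)$. So the elements of $\F$ are algebraic over that field. By Lemma~\ref{lem:competitor}, we may assume that $P'$ is very general.

\paragraph{Step 2: the leading form.}
The irreducible plane images of $C_P$ and $C_{P'}$ share an arc of the graph of $z^LM_P(1/z)$. Hence $\Sigma(P')=\Sigma(P)$. Lemma~\ref{lem:recognize}, applied to both polynomials, shows that $P'_L$ and $f$ have the same eigenvalues. By Theorem~\ref{thm:spectral}, we may replace $P'$ by an equivalent polynomial with $P'_L=f$. This does not change $\Sigma(P')$. Below we apply only Lemma~\ref{lem:branches} to $P'$.

\paragraph{Step 3: matching the branches.}
We claim that, after possibly replacing $P'(x)$ by $P'(-x)$ when $L$ is even,
\begin{align}
\{v_{x_i,1}(P'),v_{x_i,2}(P')\}=\{v_{x_i,1}(P),v_{x_i,2}(P)\}\qquad\text{for all }i .
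\label{eq:match}
\end{align}
The left side consists of two distinct elements of $\Sigma(P)$ with limit $f(x_i)$. For odd $L$, the claim follows from Lemma~\ref{lem:recognize}.

For even $L$, that lemma and~\eqref{eq:first} give $P'_{L-1}(x_i)=t_iP_{L-1}(x_i)$ with $t_i=\pm1$. Consider the forms $h\in\cR_{L-1}$ with $(t_ih(x_i))_i\in W_{L-1}$. They form a linear space defined over the algebraic closure of $\Q(f)$. It contains $P_{L-1}$, whose coefficients are algebraically independent over that field, so it is all of $\cR_{L-1}$. By Lemma~\ref{lem:eval}(3), $t$ is constant. We can thus arrange that $t=1$. Since $P_{L-1}(x_i)\neq P_{L-1}(-x_i)$, the coefficient of $z$ now gives~\eqref{eq:match}.

\paragraph{Step 4: the lower forms.}
Suppose that $h=P'-P$ is nonzero, of degree $j<L$. Add~\eqref{eq:march} over the two branches and use~\eqref{eq:match}. This gives $h_j(x_i)=0$ for every $i$, contrary to Lemma~\ref{lem:eval}(1). Hence $P'=P$.

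\paragraph{Step 5: finitely many radii.}
Consider the set of $P\in V$ such that, for every $P'\not\sim P$, the set
\[
J(P,P')=\{\rho>0:M_P(\rho)=M_{P'}(\rho)\}
\]
is finite. It is semi-algebraic over $\Q$, and we have shown that it contains all very general $P$. Its complement therefore lies in a proper algebraic subset $\mathcal E$ defined over $\Q$. The finite sets $J(P,P')$ have bounded cardinality, which proves (1).

For (2), let $P\notin\mathcal E$ and choose $m-2$ radii algebraically independent over $\Bbbk=\Q(P)$. If $P'\not\sim P$, the finite set $J(P,P')$ is defined over $\Bbbk\langle P'\rangle$. By~\eqref{eq:invariants}, it contains at most $m-3$ of the chosen radii. \qed

\section{Recovery from pixel histograms}
\label{app:hist}

\subsection{Proof of Theorem~\ref{thm:hist}}

Assume first that the radii $\rho_0,\ldots,\rho_{L+1}$ and the coefficients of $P$ are jointly algebraically independent over $\Q$. In this appendix $G_P$ means $G_P(z,u,zw)$, and $\E$ averages over a uniform real orthonormal pair $(u,w)$. The moments $\E G_P^k$ are polynomials in $(z,P)$ with rational coefficients, invariant in $P$. Their values at $z_j=1/\rho_j$ are determined by the law of pixel $j$, and they determine that law.

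\paragraph{Step 1: the linearized problem at infinity.}
Let $\mathcal N$ be the space of complex polynomials $h$ of degree at most $L$ such that
\[
\E[G_hG_P^k]=O(z^{L+1})\qquad\text{for all }k\geq0 .
\]
It is defined over $\Q(P)$ and contains $\so_3P$. We show that $\mathcal N=\so_3P$.

Let $h\in\mathcal N$ have degree at most $j$. By~\eqref{eq:G},
\[
G_h=z^{L-j}\bigl(h_j(u)+zh_{j-1}(u)+O(z^2)\bigr),\qquad G_P=f(u)+zP_{L-1}(u)+O(z^2).
\]
Therefore
\begin{align}
\E[h_jf^k]=0,\qquad\text{and, if }j\geq1,\qquad \E[h_{j-1}f^k]+k\,\E[h_jP_{L-1}f^{k-1}]=0 .
\label{eq:linearized}
\end{align}
By Lemma~\ref{lem:position}(3), $f^2$ has exactly two maximizers $\pm x$ on the real sphere. As $k\to\infty$, the probability measures proportional to $f^{2k}\,du$ converge to $(\delta_x+\delta_{-x})/2$. There are three cases.
\begin{itemize}
\item If $j$ is even, the first identity in~\eqref{eq:linearized} gives $h_j(x)=0$.
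\item If $j$ and $L$ are odd, the same identity with odd $k$ gives $h_j(x)f(x)=0$.
\item If $j$ is odd and $L$ is even, divide the second identity by $k\,\E f^{k-1}$, with $k$ odd. This gives $h_j(x)P_{L-1}(x)=0$.
\end{itemize}
In every case $h_j(x)=0$.

The space of all these forms $h_j$ is defined over $\Q(P)$. The points of $Z$ remain conjugate over $\Q(P)$, since this field is purely transcendental over $\Q(f)$. So every such $h_j$ vanishes on $Z$. By Lemma~\ref{lem:eval}(1), we can subtract some $AP$ from $h$ to lower its degree below $L$, and the remainder is then zero.

\paragraph{Step 2: $L+1$ radii.}
For $0\leq l\leq L$ and $k\geq0$, take the divided difference of $z\mapsto\E[G_hG_P^k]$ at the nodes $z_0,\ldots,z_l$. These are linear forms in $h$, with coefficients polynomial in the nodes. When all nodes are zero, their common kernel is $\mathcal N$. So some minor of size $m-3$ is a nonzero polynomial in the nodes over $\Q(P)$, and it does not vanish at our nodes.

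Thus the moments at $\rho_0,\ldots,\rho_L$ have Jacobian of rank at least $m-3$ in $P$. Put $\Bbbk=\Q(\rho_0,\ldots,\rho_L)$. These moments generate a field $\F\subset\Bbbk(P)$ over $\Bbbk$ with $\trdeg_\Bbbk\F\geq m-3$.

\paragraph{Step 3: the last radius.}
Suppose that $P'$ has the same $L+2$ marginal laws. Then $\F\subset\Bbbk\langle P'\rangle$. By~\eqref{eq:invariants}, $\Bbbk\langle P'\rangle$ is algebraic over $\F$, so its elements are algebraic over $\Bbbk(P)$. If $P'\not\sim P$, Theorem~\ref{thm:max} shows that $J(P,P')$ is finite. Its elements are then algebraic over $\Bbbk(P)$. But equality of the last marginal laws gives $\rho_{L+1}\in J(P,P')$, a contradiction.

Finally, fix algebraically independent radii. By Hilbert's basis theorem, applied to the differences of the moments of $P$ and $P'$, equality of all pixel moments follows from equality of finitely many. The set of uniquely determined $P$ is therefore semi-algebraic over the field generated by the radii. It contains every $P$ whose coefficients are algebraically independent over that field, so it contains the complement of a proper algebraic subset. \qed

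\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

\subsection{Upper bound}

\paragraph{Estimating the moments of one pixel.}
For $P\in K$, all $X_j$ lie in a fixed bounded interval. Let $\varphi\in C_c^\infty(\R)$ equal $x^k$ on this interval, and let $\widehat\varphi(\omega)=\int e^{-i\omega x}\varphi(x)\,dx$. Define
\[
\psi_k(y)=\frac1{2\pi}\int e^{i\omega y}\,\frac{\beta\,\widehat\varphi(\beta\omega)}{\E e^{i\omega\xi_1}}\,d\omega .
\]
Fourier inversion gives $\E\psi_k(Y_j)=\E X_j^k$. The density of $Y_j$ is bounded by the supremum of the noise density. By Plancherel's theorem, for $\beta\leq1$,
\[
\E\psi_k(Y_j)^2\leq C\int\beta^2|\widehat\varphi(\beta\omega)|^2(1+|\omega|)^{2a}\,d\omega\leq C_k\beta^{1-2a}.
\]
Let $\Phi(P,\nu)$ be any fixed finite list of moments $\E X_j^k$. For $n\geq C_\Phi\log(1/\delta)$, median-of-means estimation~\cite{lm} gives an estimate $\widehat\Phi$ with
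\begin{align}
\|\widehat\Phi-\Phi(P,\nu)\|\leq C_\Phi\sqrt{\frac{\beta^{1-2a}\log(1/\delta)}{n}}
\label{eq:mom}
\end{align}
with probability at least $1-\delta$. Let $(\widehat P,\widehat\nu)$ minimize $\|\Phi-\widehat\Phi\|$ over $K\times\mathcal V_\kappa$. Then $\Phi(\widehat P,\widehat\nu)$ is within twice the bound~\eqref{eq:mom} of $\Phi(P,\nu)$. It remains to choose $\Phi$.

\paragraph{Fixed accuracy.}
Let $\mathcal E'$ contain the exceptional set of Theorem~\ref{thm:max} or~\ref{thm:hist}, as appropriate. The set $K\times\mathcal V_\kappa$ is compact when $\mathcal V_\kappa$ has the weak topology, and each moment is continuous on it.

If two parameters give the same pixel moments, they give the same pixel laws. They also give the same maxima, since every law in $\mathcal V_\kappa$ has full support. The two volumes are therefore equivalent. By compactness, for each $\varepsilon>0$, some finite list $\Phi$ separates all pairs with $\deq\geq\varepsilon$ by a positive constant. Now~\eqref{eq:mom} gives the bound.

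\paragraph{Shrinking accuracy.}
Let $\kappa=1$. The moments are invariant polynomials in $P$. By Hilbert's basis theorem, one finite list $\Phi$ has the same fibers as the full list. Its generic fibers are orbits, so its differential has generic rank $m-3$. Enlarge $\mathcal E'$ so that, outside it, the kernel of this differential is the tangent space of the orbit. We claim that
\begin{align}
\deq(P,P')\leq C\|\Phi(P)-\Phi(P')\|\qquad\text{for }P,P'\in K.
\label{eq:stable}
\end{align}
Otherwise there is a sequence of pairs along which $\|\Phi(P)-\Phi(P')\|/\deq(P,P')\to0$. Align each pair optimally and pass to a subsequence. Both members converge to one point of $K$, and their normalized differences converge to a unit vector. This vector is normal to the orbit and lies in the kernel of the differential, a contradiction. Combining~\eqref{eq:mom} and~\eqref{eq:stable} gives $C_\varepsilon=C\varepsilon^{-2}$.

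\subsection{Lower bounds}

Take $\nu$ uniform and $P$ in the interior of $K$. Choose a unit vector $h\in V$ orthogonal to the radial polynomials and to the tangent space of the orbit of $P$. For small $\varepsilon$, the point $P'=P+3\varepsilon h$ lies in $K$ and satisfies $\deq(P,P')=3\varepsilon$. The two volumes have the same mean image, because the rotational average of $h$ is zero.

An estimator with accuracy $\varepsilon$ distinguishes $P$ from $P'$. Let $H^2$ be the squared Hellinger distance between their single-observation laws. The two-point bound gives $(1-H^2/2)^n\leq2\sqrt{\delta(1-\delta)}$. Hence, if $H^2\leq1$ and $\delta\leq1/4$,
\begin{align}
n\geq C^{-1}H^{-2}\log(1/\delta).
\label{eq:lecam}
\end{align}

For exponential noise, each observation law is within total variation $O(\beta)$ of the law of $\xi$. So $H^2=O(\beta)$, and~\eqref{eq:lecam} gives the claim.

For Laplace noise, the conditional likelihood ratio with respect to the law of $\xi$ is
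\[
\ell_x(y)=\prod_{j=1}^d e^{|y_j|-|y_j-\beta x_j|}=1+O(\beta),
\]
uniformly in $y$ and in bounded $x$. Put $r_x(y)=\ell_x(y)-1-\beta\sum_jx_j\operatorname{sgn}y_j$. Since $\partial_{x_j}\ell_x=\beta\operatorname{sgn}(y_j-\beta x_j)\ell_x$, we have
\[
|r_x(y)-r_{x'}(y)|\leq C\beta\|x-x'\|\Bigl(\beta+\sum_j\mathbf 1\{|y_j|\leq C\beta\}\Bigr).
\]
Under the law of $\xi$, the right side has $L^2$ norm at most $C\beta^{3/2}\|x-x'\|$.

Generate the noiseless images $X$ and $X'$ of $P$ and $P'$ from the same rotation, so that $\|X-X'\|\leq C\varepsilon$. Their means agree, and hence $\E_R\ell_X-\E_R\ell_{X'}=\E_R[r_X-r_{X'}]$. Both averaged likelihood ratios are at least $1/2$ for small $\beta$. Therefore $H^2\leq C\beta^3\varepsilon^2$, and~\eqref{eq:lecam} completes the proof. \qed

\end{document}
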